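\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\tEB}{\hat\theta^{\mathrm{EB}}}
\newcommand{\tR}{\hat\theta^{\mathrm{R}}}
\newcommand{\eEB}{\hat\eta_{\mathrm{EB}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\XMSE}{XMSE}

\begin{document}

\title{Excess Mean Squared Error of Empirical Bayes Estimators under Irregular Tuning, Stochastic Regressors and Non-Gaussian Noise}
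\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The excess mean squared error (XMSE) is the coefficient of $N^{-2}$ in the risk difference between an empirical Bayes estimator and the maximum likelihood estimator, where $N$ is the sample size. The available expressions require a differentiable hyper-parameter estimator, deterministic regressors, and Gaussian noise of known variance. We remove these requirements. For marginal likelihood tuning, we prove that the XMSE exists and has a closed form at almost every parameter value at which the weighting family is locally smooth. The hyper-parameter set is arbitrary, and the limiting maximizer need not be attained, unique, interior or nondegenerate. An exceptional set is unavoidable: the risk difference has order $N^{-3/2}$ exactly where the upper envelope of the family is not differentiable, and every power between $N^{-3/2}$ and $N^{-2}$ can occur. For general tuning rules, we give a necessary and sufficient condition for the XMSE to exist. All results cover finite impulse response and stable autoregressive models with external input, non-Gaussian noise, and an estimated noise variance. The XMSE then has an explicit fourth component, which can reverse its sign.
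\end{abstract}

\begin{IEEEkeywords}
Empirical Bayes estimators, Excess mean squared error, Marginal likelihood, ARX models, Semiconvex functions.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{E}{mpirical} Bayes (EB) estimation \cite{Robbins} selects a weighting (prior) function from a family by means of the data, and then uses the Bayes estimator of the selected member. Kernel-based regularization in system identification is a prominent instance \cite{survey}. At a fixed model order, such an estimator usually agrees with the maximum likelihood (ML) estimator to first order, so their mean squared errors (MSE) must be compared at a higher order.

For the hyper-parameter estimator, the large-sample behavior is well documented. The marginal likelihood maximizer approaches the hyper-parameters that put most weight on the true parameter \cite{PRS,RRP}. For kernel-based methods, limits of hyper-parameter estimators are found in \cite{MCL}, and limit distributions under stochastic inputs in \cite{JMLC}.

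For the risk, the second-order effect of a smooth correction of the ML estimator is classical in regular models \cite{GS}. Ju, Wahlberg and Hjalmarsson \cite{JWH} introduced the excess MSE (XMSE) for finite impulse response (FIR) models. Their main result, \cite[Theorem 2]{JWH}, writes the XMSE of an EB estimator as a sum of three components, the last of which contains the derivative of the hyper-parameter estimator. This expression has been used to design estimators in \cite{JWH2,CZ}. The result closest to ours is \cite[Theorems 1--2]{JWHWH}. It shows that marginal likelihood tuning has the same XMSE as the Bayes estimator whose weighting function is the upper envelope of the family. There, the hyper-parameter set is compact, the family is three times differentiable in the hyper-parameter, and the limiting maximizer is unique, interior and nondegenerate.

These results leave two gaps. First, their conditions on the maximizer are hard to verify for nonconvex criteria, and they exclude active constraints and infinite-dimensional hyper-parameters. Such conditions cannot simply be ignored, since jumps of a tuning rule are known to contribute to the risk \cite{Tib,MH}. Second, the XMSE theory assumes deterministic regressors and Gaussian noise of known variance. An unknown variance and autoregressive models with external input (ARX) are mentioned in \cite[Remarks 3--4]{JWH}, but their XMSE is not derived.

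This paper addresses both gaps. Its contributions are the following.
\begin{enumerate}
\item For general hyper-parameter estimators, we expand the MSE difference in FIR and ARX models with non-Gaussian noise and known or estimated variance, and characterize when the XMSE exists (Theorem~\ref{thm:general}).
\item For marginal likelihood tuning, we obtain the XMSE at almost every parameter without any condition on the maximizer or on the hyper-parameter set (Theorem~\ref{thm:ae}). This is the main result, and it is new even in the Gaussian FIR model.
\item At irregular parameters, we derive the order and the leading constant of the MSE difference from the local shape of the envelope (Theorem~\ref{thm:irregular}).
\end{enumerate}

Section~\ref{sec:setup} describes the models and the estimators. Section~\ref{sec:general} treats general hyper-parameter estimators, and Section~\ref{sec:ml} treats marginal likelihood tuning. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes. All proofs are collected in Appendix A.

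\textbf{Notation.} We write $|\cdot|$ for the Euclidean and spectral norms, $\cond(\cdot)$ for the condition number, and $\iota_i$ for the $i$th unit vector. The density of $\cN(\theta,V)$ at $x$ is $\cN(x;\theta,V)$. The operator $\nabla$ acts on the first argument. The letters $c,C$ denote positive constants that may change from line to line. A sequence of events is \emph{overwhelming} if the complements have probability $O(N^{-k})$ for every $k$. We write $A_N=O_L(a_N)$ if $\limsup_N\E|A_N/a_N|^p<\infty$ for every $p\ge1$. Functions of the data are assumed measurable.

\section{Empirical Bayes Estimation of FIR and ARX Parameters}\label{sec:setup}

Let the order $n$ be fixed, and consider
\begin{equation}\label{eq:model}
y(t)=\phi(t)^\top\theta_0+e(t),\qquad
\phi(t)=d(t)+\sum_{k=1}^{t-1}G_kw(t-k),\qquad t=1,\dots,N.
\end{equation}
Here $\theta_0\in\R^n$, the vectors $d(t)$ and the matrices $G_k$ are deterministic, and $e(t)$ is the first component of the random vector $w(t)$. The first column of $G_k$ is denoted $h_k$. In matrix form, \eqref{eq:model} reads $Y=\Phi\theta_0+E$.

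\begin{assumption}\label{as:data}
\begin{enumerate}
\item[]
\item The vectors $w(t)$ are independent and identically distributed. Their components are independent, have zero mean, and have moments of all orders. We put $\sigma^2=\E e(t)^2>0$ and $\mu_3=\E e(t)^3$.
\item $\sum_k|G_k|<\infty$. If some $G_k$ is nonzero, the components of $w(t)$ have bounded densities.
\item The limit $R_k=\lim_N N^{-1}\sum_{t\le N}\E[\phi(t+k)\phi(t)^\top]$ exists for $k=0$ and whenever $h_k\ne0$, and $\Sigma=R_0\succ0$. If $\mu_3\neq0$, then $\bar d=\lim_N N^{-1}\sum_{t\le N}d(t)$ exists. Otherwise we put $\bar d=0$.
\end{enumerate}
\end{assumption}

Taking $G_k=0$ and Gaussian noise gives the setting of \cite{JWH}. Nonzero $G_k$ describe filtered white noise inputs, stable ARX models, and stabilizing linear feedback. In the last two cases, $d(t)$ and $G_k$ depend on $\theta_0$.

\subsection{Empirical Bayes estimators}

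The estimators use the Gaussian likelihood, whatever the true noise distribution is. The ML estimator is thus $X=(\Phi^\top\Phi)^{-1}\Phi^\top Y$. Let $v_N=|Y-\Phi X|^2/(N-n)$, and let $\hat\sigma^2$ stand for either $\sigma^2$ or $v_N$. Define
\[
\Sigma_N=\Phi^\top\Phi/N,\quad \Lambda_N=\hat\sigma^2\Sigma_N^{-1},\quad V=\Lambda_N/N,\quad \Lambda=\sigma^2\Sigma^{-1},\quad Z_N=\sqrt N(X-\theta_0).
\]
A weighting family consists of nonzero measures $\pi(d\theta|\eta)$ on $\R^n$, possibly improper, indexed by $\eta$ in an arbitrary set $\cD$.

\begin{assumption}\label{as:family}
\begin{enumerate}
\item[]
\item For some $a_0,\kappa\ge0$, we have $\sup_\eta\int(1+|\theta|)^{-\kappa}e^{-a_0|\theta|^2}\pi(d\theta|\eta)<\infty$.
\item On an open set $U\subset\R^n$, each measure has a density $\pi(\theta|\eta)$ of class $C^2$ in $\theta$. On compact subsets of $U$, these densities and their first two derivatives are uniformly bounded and equicontinuous. The envelope $\pi_\star(\theta)=\sup_\eta\pi(\theta|\eta)$ is positive on $U$.
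\end{enumerate}
\end{assumption}

No continuity in $\eta$ is required. The assumption holds for Laplace weightings with all rates in $(0,\infty)$, where $U$ is the set of vectors without zero entries. It also holds with $U=\R^n$ for $\pi(\theta|\eta)=\prod_k\int\cN(\theta_k;\mu,1)\eta(d\mu)$, where $\eta$ ranges over all probability measures. In both cases, the derivatives up to order three are bounded on compact subsets of $U$, uniformly in $\eta$.

Up to a factor free of $\eta$, the marginal likelihood is $m(X,V|\eta)$, where $m(x,V|\eta)=\int\cN(x;\theta,V)\pi(d\theta|\eta)$. Given a hyper-parameter estimator $\hat\eta$, the EB estimator is
\begin{equation}\label{eq:eb}
\tEB(\hat\eta)=\frac{\int\theta\,\cN(X;\theta,V)\pi(d\theta|\hat\eta)}{m(X,V|\hat\eta)}
=X+V\nabla\log m(X,V|\hat\eta).
\end{equation}
The second form is the familiar one of \cite{Robbins,Brown}, and its gradient is taken with $\hat\eta$ held fixed. If $\hat\sigma^2=0$ or $16a_0|V|>1$, the integrals may be undefined, and we set $\tEB=X$. For the weighting $\cN(0,P)$, \eqref{eq:eb} is the regularized estimator
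\[
\tR(P)=X-V(P+V)^{-1}X.
\]
For the estimator $\hat\theta$ under discussion, we follow \cite{JWH} and put
\[
\Delta_N=\E|\hat\theta-\theta_0|^2-\E|X-\theta_0|^2,\qquad \XMSE(\hat\theta)=\lim_{N\to\infty}N^2\Delta_N.
\]

\subsection{Motivating example}\label{sec:motivating}

The hypothesis on $\hat\eta$ in \cite[Theorem 2]{JWH} is that its value and its derivative at $X=\theta_0$ converge. This alone does not determine the XMSE. Take $n=1$, a unit step input, standard Gaussian noise and $\theta_0=1$. Use the weighting $\cN(0,1/\eta)$, $\eta\in[1,3]$, with
\[
\hat\eta=2+N^{-1/2}\sin\big(\sqrt N(X-1)\big).
\]
At $X=\theta_0$ the value is $2$ and the derivative is $1$, so the expression in \cite{JWH} gives $-2$. Theorem~\ref{thm:general} below shows that the XMSE is $-2\E[Z\sin Z]=-2e^{-1/2}$, where $Z\sim\cN(0,1)$. The risk depends on the behavior of $\hat\eta$ over a whole window of width $N^{-1/2}$. Our analysis is carried out on that window, and this is also what makes differentiability dispensable.

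\subsection{Analyzing the ML estimator}

In \eqref{eq:model}, the matrix $V$ can be correlated with the error of $X$. The following quantities record this correlation:
\begin{align}
T_i&=\sum_{k:\,h_k\ne0}\big[\sigma^2\big(h_k\iota_i^\top R_k^\top+R_k\iota_ih_k^\top\big)+\mu_3\bar d_i\,h_kh_k^\top\big],\qquad i=1,\dots,n,\label{eq:T}\\
\tau&=-\sigma^2\sum_{i=1}^n\big(\Sigma^{-2}T_i\Sigma^{-1}+\Sigma^{-1}T_i\Sigma^{-2}\big)\iota_i+\nu\mu_3\Sigma^{-2}\bar d,\label{eq:tau}
\end{align}
where $\nu=1$ if the variance is estimated and $\nu=0$ if it is known. In the setting of \cite{JWH}, $T_i=0$ and $\tau=0$. We also write
\[
\xi_N=(X,\Sigma_N,v_N),\qquad\bar\xi_N=(\theta_0,\E\Sigma_N,\sigma^2),\qquad\xi_\star=(\theta_0,\Sigma,\sigma^2).
\]

\begin{lemma}\label{lem:ml}
Under Assumption~\ref{as:data}, $\Sigma_N^{-1}=O_L(1)$ and $\xi_N-\bar\xi_N=O_L(N^{-1/2})$. Moreover, $Z_N$ converges in distribution to $Z\sim\cN(0,\Lambda)$, and $\sqrt N\,\E[\Lambda_NZ_N]\to\tau$.
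\end{lemma}

\section{Excess MSE for a General Hyper-parameter Estimator}\label{sec:general}

In this section, $\hat\eta$ may be any function of the data that satisfies the next condition.

\begin{assumption}\label{as:stable}
We have $\theta_0\in U$ and $\tEB(\hat\eta)=O_L(1)$. For some $\delta>0$, the event $\{\pi(\theta_0|\hat\eta)\ge\delta\}$ is overwhelming.
\end{assumption}

By Lemma~\ref{lem:smooth}, this holds for \emph{every} $\hat\eta$ when $\theta_0\in U$ and $\inf_\eta\pi(\theta_0|\eta)>0$. On the event in Assumption~\ref{as:stable}, define
\[
\hat s=\nabla\log\pi(\theta_0|\hat\eta),\qquad \hat H=\nabla^2\log\pi(\theta_0|\hat\eta),
\]
and set both to zero elsewhere.

\begin{theorem}\label{thm:general}
Under Assumptions \ref{as:data}--\ref{as:stable}, the estimator $\tEB(\hat\eta)$ satisfies
\begin{equation}\label{eq:general}
N^2\Delta_N=\E|\Lambda\hat s|^2+2\E[Z_N^\top\Lambda\hat HZ_N]+2\sqrt N\,\E[Z_N^\top\Lambda_N\hat s]+o(1).
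\end{equation}
Suppose also that $\hat s$ and $\hat H$ converge in probability to constants $s$ and $H$. Then the XMSE exists if and only if the limit
\[
\chi=\lim_{N\to\infty}\sqrt N\,\E[Z_N^\top\Lambda_N(\hat s-s)]
\]
exists, and in that case
\begin{equation}\label{eq:four}
\XMSE(\tEB(\hat\eta))=|\Lambda s|^2+2\Tr(\Lambda^2H)+2\chi+2\tau^\top s.
\end{equation}
\end{theorem}

The first two components of \eqref{eq:four} are the excess squared bias and the excess variance of \cite{JWH}. The third is the cost of tuning, now expressed without a derivative. The fourth has no counterpart in \cite{JWH}, and it is present even for a fixed hyper-parameter.

For smooth tuning rules, $\chi$ is explicit. If $F(\xi,\varepsilon)$ is $C^1$ near $(\xi_\star,0)$, define
\[
\dd_iF=\frac{d}{du}F\big((\theta_0+u\sigma^2\iota_i,\ \Sigma+uT_i,\ \sigma^2+u\mu_3\bar d_i),\,0\big)\Big|_{u=0}.
\]

\begin{corollary}\label{cor:smooth}
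Let Assumptions \ref{as:data}--\ref{as:stable} hold with $\cD\subset\R^p$. Suppose that $\hat\eta=\zeta(\xi_N,1/N)$ on an overwhelming event, where $\zeta$ is $C^1$ near $(\xi_\star,0)$. Suppose that $\eta_\star=\zeta(\xi_\star,0)$ is interior to $\cD$, and that $\pi$, $\nabla\pi$ and $\nabla^2\pi$, evaluated at $\theta_0$, are $C^1$ in $\eta$ near $\eta_\star$. Then \eqref{eq:four} holds with $s$ and $H$ evaluated at $\eta_\star$, and
\begin{equation}\label{eq:chi}
\chi=\sum_{i=1}^n\iota_i^\top\Sigma^{-1}\Lambda J\,\dd_i\zeta,\qquad
J=\frac{\partial^2\log\pi}{\partial\theta\,\partial\eta^\top}(\theta_0|\eta_\star).
\end{equation}
\end{corollary}

If $T_i=0$ and $\mu_3=0$, then $\chi=\Tr(\Lambda^2J\,\partial\zeta/\partial X^\top)$ and $\tau=0$. This recovers the expression in \cite[Theorem 2]{JWH}. The corollary also applies to the three tuning rules of \cite[Section II-A]{JWH}, namely the scaled EB, Stein's unbiased risk estimation (SURE) and generalized cross-validation (GCV) rules, used with $\hat\sigma^2$ in place of $\sigma^2$.

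\begin{corollary}\label{cor:rules}
Let Assumption~\ref{as:data} hold. Let $\cD\subset\R^p$ be compact, and let $P(\eta)\succ0$ be continuous on $\cD$ and $C^2$ in its interior. If the limiting cost of the scaled EB, SURE or GCV rule has a unique minimizer, which is interior and has a positive definite Hessian, then Corollary~\ref{cor:smooth} applies to $\tR(P(\hat\eta))$.
\end{corollary}

\section{Excess MSE for Marginal Likelihood Tuning}\label{sec:ml}

We now drop all conditions on the limiting minimizer. Fix a deterministic sequence $\epsilon_N\to0$, and let $\eEB$ be any estimator with
\begin{equation}\label{eq:ml2}
\log m(X,V|\eEB)\ge\sup_{\eta\in\cD}\log m(X,V|\eta)-\epsilon_N/N.
\end{equation}
Thus the supremum need not be attained, and ties may be broken in any way. Put $\ell=\log\pi_\star$ on $U$.

\subsection{XMSE at almost every parameter}

\begin{theorem}\label{thm:ae}
Under Assumption~\ref{as:family}, there is a set $U_0\subset U$, depending only on the weighting family, such that $U\setminus U_0$ has Lebesgue measure zero and the following holds for all $\theta_0\in U_0$. There are a vector $s$ and a symmetric matrix $H_\star$ with
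\[
\ell(\theta_0+u)=\ell(\theta_0)+s^\top u+\tfrac12u^\top H_\star u+o(|u|^2).
\]
For every model \eqref{eq:model} that satisfies Assumption~\ref{as:data}, and every $\eEB$ that satisfies \eqref{eq:ml2}, the XMSE exists and
\begin{equation}\label{eq:main}
\XMSE(\tEB(\eEB))=|\Lambda s|^2+2\Tr(\Lambda^2H_\star)+2\tau^\top s.
\end{equation}
\end{theorem}

\begin{remark}
Suppose that some $\eta_\star$ attains $\pi_\star(\theta_0)$. Then $\ell-\log\pi(\cdot|\eta_\star)$ is nonnegative and vanishes at $\theta_0$. Hence $s=\nabla\log\pi(\theta_0|\eta_\star)$ and $H_\star\succeq\nabla^2\log\pi(\theta_0|\eta_\star)$. The cost of tuning, relative to using $\eta_\star$, is therefore nonnegative throughout $U_0$. This sign was found for regular maximizers in \cite{JWH,JWHWH}.
\end{remark}

The expansion of $\ell$ comes from Alexandrov's theorem, since $\ell$ is locally convex up to a quadratic. That theorem is not enough for \eqref{eq:main}. The criterion $\log m$ differs from $\log\pi$ by an $\eta$-dependent term of order $1/N$, which is as large as the quadratic term of $\ell$ on the relevant window. The main step of the proof shows that, for almost every $\theta_0$, this perturbation moves the selected score $\nabla\log\pi(X|\eEB)$ by only $o(N^{-1/2})$ in probability.

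For Gaussian weightings, the result extends to the scaled EB rule of \cite{JWH}. Let $\cP$ be any set of positive semidefinite matrices with at least one nonsingular member. For $\alpha>0$, let $\hat P_\alpha$ minimize
\begin{equation}\label{eq:scaled}
X^\top(P+V)^{-1}X+\alpha\log\det(P+V)
\end{equation}
over $\cP$ to within $\epsilon_N/N$, and put
\[
\ell_\alpha(\theta)=-\tfrac12\inf_{P\in\cP,\,P\succ0}\big[\theta^\top P^{-1}\theta+\alpha\log\det P\big].
\]

\begin{assumption}\label{as:kernel}
The open set $U$ does not meet the range of any singular member of $\cP$. For each compact $B\subset U$, there is $\delta>0$ such that $\theta^\top P^{-1}\theta\ge\delta|P^{-1}|-1$ for all $\theta\in B$ and all nonsingular $P\in\cP$.
\end{assumption}

This holds with $U=\R^n$ if the eigenvalues of the members of $\cP$ are bounded away from zero. It also allows the full, noncompact feasible sets of the tuned-correlated (TC), stable spline (SS) and diagonal-correlated (DC) kernels \cite{survey}. Their $(k,l)$th entries are, respectively,
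\[
c\lambda^{\max(k,l)},\qquad
c\Big(\frac{\lambda^{k+l+\max(k,l)}}2-\frac{\lambda^{3\max(k,l)}}6\Big),\qquad
c\lambda^{(k+l)/2}\rho^{|k-l|},
\]
with $c\ge0$, $0\le\lambda<1$ and $|\rho|\le1$.

\begin{corollary}\label{cor:kernel}
Under Assumption~\ref{as:kernel}, the conclusion of Theorem~\ref{thm:ae} holds for $\tR(\hat P_\alpha)$ with $\ell=\ell_\alpha$. For the TC and SS kernels, the DC kernel with $n\ge3$, and the set of all nonnegative diagonal matrices, $U$ can be chosen with a complement of measure zero. For these kernels, \eqref{eq:main} therefore holds at almost every $\theta_0\in\R^n$.
\end{corollary}

\subsection{MSE difference at irregular parameters}

We say that $\ell$ has an \emph{expansion of order} $\gamma\in[1,2]$ at $\theta_0$ if
\begin{equation}\label{eq:expansion}
\ell(\theta_0+u)=\ell(\theta_0)+s^\top u+q(u)+o(|u|^\gamma),
\end{equation}
where $q$ is continuous and $q(tu)=t^\gamma q(u)$ for $t>0$. We call $\theta_0$ \emph{unambiguous} if $\nabla^2\pi(\theta_0|\eta_j)$ has one and the same limit along all sequences with $\pi(\theta_0|\eta_j)\to\pi_\star(\theta_0)$. If $\cD$ is compact and both quantities are continuous in $\eta$, a unique maximizer suffices for this. That maximizer may be degenerate or lie on the boundary.

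\begin{theorem}\label{thm:irregular}
Let Assumptions \ref{as:data}--\ref{as:family} hold, let $\theta_0\in U$ and $Z\sim\cN(0,\Lambda)$, and consider $\tEB(\eEB)$.
\begin{enumerate}
\item If \eqref{eq:expansion} holds with $\gamma=2$ and $\theta_0$ is unambiguous, then
\begin{equation}\label{eq:two}
\XMSE(\tEB(\eEB))=|\Lambda s|^2+2\Cov(q(Z),|Z|^2)+2\tau^\top s.
\end{equation}
\item If \eqref{eq:expansion} holds with $\gamma<2$, then
\begin{equation}\label{eq:gamma}
\lim_{N\to\infty}N^{1+\gamma/2}\Delta_N=2\Cov(q(Z),|Z|^2),
\end{equation}
and the limit is strictly positive unless $q$ is linear.
\item At every $\theta_0\in U$, \eqref{eq:expansion} holds with $\gamma=1$, $s=0$ and $q$ equal to the directional derivative of $\ell$. Hence $N^{3/2}\Delta_N$ always converges. Its limit is zero if $\ell$ is differentiable at $\theta_0$, and positive otherwise.
\end{enumerate}
Under Assumptions \ref{as:data} and \ref{as:kernel}, the same statements hold for $\tR(\hat P_\alpha)$ with $\ell=\ell_\alpha$. There, unambiguous means that all minimizing sequences in the definition of $\ell_\alpha(\theta_0)$ have the same limit.
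\end{theorem}

\begin{remark}
Under \cite[Assumption 4]{JWHWH}, Assumption~\ref{as:family} holds on a neighborhood of $\theta_0$, the function $\ell$ is $C^2$ near $\theta_0$, and $\theta_0$ is unambiguous. The XMSE expression of \cite{JWHWH} is thus the special case of \eqref{eq:two} in which $q$ is a quadratic form and $\tau=0$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Irregular tuning}

In this subsection, the model is a Gaussian FIR model with $\Lambda=I$, so that $\tau=0$.

\begin{example}
Let $\cP=\{\eta I:\eta\in\cD\}$ and $\alpha=1$, where $\cD$ is any nonempty closed subset of $(0,\infty)$. Write $r=|\theta_0|^2$, and let $\eta_\star$ minimize $r/\eta+n\log\eta$ over $\cD$. For almost every $\theta_0$,
\[
\XMSE=\frac{r}{\eta_\star^2}-\frac{2n}{\eta_\star}+\frac{4n}{r}\,\mathbf 1\{r/n\in\cD\}.
\]
Indeed, if $r/n\notin\cD$, the minimizer is locally constant, apart from at most one tie in each gap of $\cD$. On the set $\{\theta:|\theta|^2/n\in\cD\}$, the function $\ell_1$ equals $-n\log|\theta|$ plus a constant. The two functions have the same second-order expansion at almost every point of this set, because almost every point is a density point. The formula applies, for instance, to a Cantor set $\cD$ of positive measure, which has no interior point at all.

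Two exceptional cases illustrate Theorem~\ref{thm:irregular}. If $\cD=[1,\infty)$ and $r=n$, then $s=-\theta_0$ and $q(u)=-|u|^2/2+\max(\theta_0^\top u,0)^2/n$. The XMSE is $2-n$, midway between its one-sided limits $-n$ and $4-n$. If $\cD=\{\eta_1,\eta_2\}$ with $\eta_1<\eta_2$, and both values minimize, then
\[
N^{3/2}\Delta_N\to\sqrt{2/\pi}\,(\eta_1^{-1}-\eta_2^{-1})\,|\theta_0|.
\]
This is a large-sample form of the search cost studied in \cite{Tib,MH}.
\end{example}

\begin{example}
Let $n=1$, $p>2$, and $\pi(\theta|\eta)=\exp(-\theta^2/2+\eta\theta-|\eta|^p/p)$ for $|\eta|\le1$. Near zero, $\ell(\theta)=-\theta^2/2+|\theta|^\gamma/\gamma$ with $\gamma=p/(p-1)$. At $\theta_0=0$, the difference $\Delta_N$ is asymptotic to a positive multiple of $N^{-1-\gamma/2}$. Every exponent between $3/2$ and $2$ is therefore attained.
\end{example}

\subsection{Stochastic regressors and skewed noise}

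\begin{example}
Let $y(t)=\theta_0y(t-1)+e(t)$ with $|\theta_0|<1$ and $y(0)=0$, and use a fixed $P>0$. Here $h_k=\theta_0^{k-1}$, $R_k=\theta_0^k\Sigma$ and $\Lambda=1-\theta_0^2$. Hence $T_1=2\theta_0\Sigma^2$ and $\tau=-4\theta_0(1-\theta_0^2)$, and \eqref{eq:four} gives
\[
\XMSE(\tR(P))=\frac{(1-\theta_0^2)^2\theta_0^2}{P^2}+\frac{2(1-\theta_0^2)(5\theta_0^2-1)}{P}.
\]
Without the fourth component, the value would be negative for all $P>\theta_0^2/2$. In fact it is positive for every $P$ as soon as $\theta_0^2\ge1/5$.
\end{example}

\begin{example}
Let $n=1$, $\phi(t)=1$, $\theta_0\neq0$ and $\alpha=1$, and let $\sigma^2=1$ be known. Take $P(\eta)=\eta$ on a compact subinterval of $(0,\infty)$ with $\theta_0^2$ in its interior. Then $\zeta(\xi_N,0)$ equals $X^2$ for SURE and $X^2/v_N$ for GCV. By \eqref{eq:four}--\eqref{eq:chi}, the two XMSE values are
\[
3/\theta_0^2\qquad\text{and}\qquad3/\theta_0^2-2\mu_3/\theta_0.
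\]
For Gaussian noise they coincide, in agreement with \cite{JWH}. If $\mu_3\theta_0>3/2$, they have opposite signs.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For marginal likelihood tuning, the XMSE is determined at almost every parameter by the envelope of the weighting family, however irregular the hyper-parameter estimator is. At a kink of the envelope, the EB estimator is worse than the ML estimator by a term of order $N^{-3/2}$. Feedback from the noise to the regressors, and skewness combined with variance estimation, add a fourth component to the XMSE.

Our results concern a fixed model order and noise with moments of all orders. They do not cover parameters outside $U$, such as sparse vectors at which the envelope is infinite. For SURE and GCV, Theorem~\ref{thm:general} needs no differentiability, but the closed form of $\chi$ still rests on a nondegenerate minimizer.

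\section*{Appendix A}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\def\thesubsectiondis{A.\arabic{subsection}.}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Throughout, $N$ is sufficiently large and
\[
\cG_N=\{|\xi_N-\bar\xi_N|\le N^{-1/4}\},
\]
where the norm of a triple is the sum of the norms of its entries. By Lemma~\ref{lem:ml}, $\cG_N$ is overwhelming. On $\cG_N$, we have $X\to\theta_0$ and $\Lambda_N\to\Lambda$ uniformly, and $|Z_N|\le N^{1/4}$. An $o(\cdot)$ term on an event always has a deterministic bound. We repeatedly use the following consequence of the Cauchy--Schwarz inequality: if $A_N=O_L(N^k)$ for some $k$, then restricting $\E A_N$ to an overwhelming event changes it by $o(1)$.

\subsection{Proof of Lemma~\ref{lem:ml}}

\emph{Step 1: Concentration.} Put $\omega_N=\Phi^\top E/N$. The averages of $\E|\phi(t)|^2\ge|d(t)|^2$ converge. Hence $\sum_{t\le N}|d(t)|^2=O(N)$ and $\max_{t\le N}|d(t)|^2=o(N)$. Also, $\|\phi(t)\|_{L^p}\le|d(t)|+C_p$. For martingale differences $D_t$ and $p\ge2$, the inequalities of Burkholder \cite{HH} and Minkowski give
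\[
\Big\|\sum_tD_t\Big\|_{L^p}\le C_p\Big(\sum_t\|D_t\|_{L^p}^2\Big)^{1/2}.
\]
Apply this to $\phi(t)e(t)$ and to $e(t)^2-\sigma^2$. Apply it also to $d(t)w(t-k)^\top$ and to the centered version of $w(t-k)w(t-l)^\top$, for fixed $k,l$, and sum these bounds with the weights $|G_k|$ and $|G_k||G_l|$. It follows that $\omega_N$, $N^{-1}\sum_te(t)^2-\sigma^2$ and $\Sigma_N-\E\Sigma_N$ are $O_L(N^{-1/2})$.

\emph{Step 2: Inverse moments.} If all $G_k$ vanish, $\Sigma_N$ is deterministic and converges to $\Sigma$. Otherwise we use a small-ball argument; bounds of this type for time series appear in \cite{BP,CI}. Let $L$ be the span of the columns of all $G_k$, and let $\Pi$ be the orthogonal projection onto $L$. Choose $k_0$ such that the columns of $G_1,\dots,G_{k_0}$ span $L$. Fix $N_0>k_0$ with $\E\Sigma_{N_0}\succ0$, and put $j_0=N_0-k_0$. Let $\Phi_0$ be the regression matrix for $N=N_0$, and stack $w(1),\dots,w(N_0)$ into a vector $W$. For $u\in\R^n$,
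\[
\Phi_0u=(\E\Phi_0)u+A(\Pi u)W,
\]
where the $(t,t')$th block of $A(u)$ is $u^\top G_{t-t'}$ for $t'<t$, and zero otherwise.

For nonzero $u\in L$, the first nonzero $u^\top G_k$ has $k\le k_0$, so $A(u)$ has rank at least $j_0$. By compactness of the unit sphere of $L$ and homogeneity, $A(\Pi u)$ has a $j_0\times j_0$ minor of modulus at least $c|\Pi u|^{j_0}$. Condition on the entries of $W$ outside the columns of this minor. Since the remaining entries have a bounded joint density,
\begin{equation}\label{eq:smallball}
\Prob(|\Phi_0u|\le2\varepsilon)\le C(\varepsilon/|\Pi u|)^{j_0}.
\end{equation}

Let $\varepsilon$ be small and suppose $|W|\le\varepsilon^{-1/4}$, so that $|\Phi_0|\le C\varepsilon^{-1/4}$. For $u\perp L$, the vector $\Phi_0u$ is deterministic, and $|\Phi_0u|^2=N_0u^\top(\E\Sigma_{N_0})u\ge c|u|^2$. Hence $|\Phi_0u|\ge c-C\varepsilon^{1/4}>\varepsilon$ for all unit vectors with $|\Pi u|\le\varepsilon^{1/2}$. The set of the other unit vectors contains an $\varepsilon^2$-net with at most $C\varepsilon^{-2n}$ points, and $|\Phi_0|\varepsilon^2\le\varepsilon$. By \eqref{eq:smallball} and a union bound,
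\[
\Prob\Big(\min_{|u|=1}|\Phi_0u|\le\varepsilon\Big)\le C\varepsilon^{j_0/2-2n}+\Prob(|W|>\varepsilon^{-1/4}).
\]
The last term decays faster than any power of $\varepsilon$. Given $p$, we can thus choose $N_0$ such that $\E|(\Phi_0^\top\Phi_0)^{-1}|^{2p}<\infty$. For $N\ge N_0$, we always have $|\Sigma_N^{-1}|\le N|(\Phi_0^\top\Phi_0)^{-1}|$. By Step 1, $|\Sigma_N^{-1}|\le2|\Sigma^{-1}|$ on an overwhelming event. The Cauchy--Schwarz inequality gives $\Sigma_N^{-1}=O_L(1)$.

Consequently, $X-\theta_0=\Sigma_N^{-1}\omega_N=O_L(N^{-1/2})$. Since $(N-n)v_N=|E|^2-N\omega_N^\top\Sigma_N^{-1}\omega_N$, we also have $v_N=N^{-1}\sum_te(t)^2+O_L(1/N)$. This proves the bound on $\xi_N-\bar\xi_N$.

\emph{Step 3: Limit distribution.} The conditional covariances of the martingale differences $N^{-1/2}\phi(t)e(t)$ sum to $\sigma^2\Sigma_N$, which tends to $\sigma^2\Sigma$ in probability. Their fourth moments sum to at most $CN^{-2}\sum_{t\le N}(1+|d(t)|^4)=o(1)$. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, $\sqrt N\omega_N$ tends in distribution to $\cN(0,\sigma^2\Sigma)$. Hence $Z_N$ tends to $\cN(0,\Lambda)$.

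\emph{Step 4: Cross moments.} We claim that
\begin{equation}\label{eq:cross}
N\,\E\big[(\xi_N-\bar\xi_N)[\omega_N]_i\big]\to(\sigma^2\iota_i,\ T_i,\ \mu_3\bar d_i).
\end{equation}
The first entry follows from $N\E[\Sigma_N^{-1}\omega_N\omega_N^\top]\to\sigma^2I$. For the third entry, $\E[(e(t)^2-\sigma^2)\phi_i(t')e(t')]$ equals $\mu_3d_i(t)$ if $t=t'$, and zero otherwise. The second entry is
\[
N^{-1}\sum_{t,t'\le N}\E[\phi(t)\phi(t)^\top\phi_i(t')e(t')].
\]
The terms with $t\le t'$ vanish. For $t=t'+k$, both $\phi(t)-h_ke(t')$ and $\phi(t')$ are functions of variables independent of $e(t')$. The term therefore equals
\[
\sigma^2(h_kb^\top+bh_k^\top)+\mu_3d_i(t')h_kh_k^\top,\qquad b=\E[\phi(t'+k)\phi_i(t')].
\]
By the Cauchy--Schwarz inequality, $N^{-1}$ times its sum over $t'\le N-k$ has norm at most $C|h_k|$. Dominated convergence in $k$ gives \eqref{eq:T}, and \eqref{eq:cross} follows.

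Now let $F$ be $C^1$ near $(\xi_\star,0)$. On $\cG_N$,
\[
F(\xi_N,1/N)=F(\bar\xi_N,1/N)+\partial_\xi F(\xi_\star,0)(\xi_N-\bar\xi_N)+o(1)|\xi_N-\bar\xi_N|.
\]
The first term is deterministic and $\E\omega_N=0$. Thus \eqref{eq:cross} yields
\begin{equation}\label{eq:delta}
N\,\E\big[F(\xi_N,1/N)[\omega_N]_i\mathbf 1_{\cG_N}\big]\to\dd_iF.
\end{equation}
Finally, $\sqrt N\Lambda_NZ_N=N\sum_i\hat\sigma^2\Sigma_N^{-2}\iota_i[\omega_N]_i$. Applying \eqref{eq:delta} to $F=\hat\sigma^2\Sigma_N^{-2}\iota_i$ and summing over $i$ gives \eqref{eq:tau}.

\subsection{Proof of Theorem~\ref{thm:general}}

We first need a local and a global estimate.

\begin{lemma}\label{lem:smooth}
Let Assumptions \ref{as:data}--\ref{as:family} hold.
\begin{enumerate}
\item Uniformly for $\eta\in\cD$, $x$ in a compact subset of $U$, and $NV$ in a compact set of positive definite matrices,
\begin{align*}
m(x,V|\eta)&=\pi(x|\eta)+\tfrac12\Tr[V\nabla^2\pi(x|\eta)]+o(1/N),\\
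\nabla m(x,V|\eta)&=\nabla\pi(x|\eta)+o(N^{-1/2}).
\end{align*}
\item If $\hat\eta$ satisfies \eqref{eq:ml2}, or if $\theta_0\in U$ and $\inf_\eta\pi(\theta_0|\eta)>0$, then $\tEB(\hat\eta)=O_L(1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Let $\psi$ be a smooth function with values in $[0,1]$ and compact support in $U$, equal to one near the given compact set. By Assumption~\ref{as:family}.1, the measure $(1-\psi)\pi$ contributes $O(e^{-cN})$ to $m$ and to $\nabla m$. The remaining contributions are $\E[(\psi\pi)(x+V^{1/2}\omega)]$ and $\E[\nabla(\psi\pi)(x+V^{1/2}\omega)]$, where $\omega\sim\cN(0,I)$. The Hessians of the functions $\psi\pi(\cdot|\eta)$ are uniformly bounded and share a modulus of continuity on $\R^n$. Taylor's formula, to second and first order respectively, proves the claims.

2) In both cases, there are constants $c,R>0$ with
\[
m(X,V|\hat\eta)\ge c\min_{|\theta|\le R}\cN(X;\theta,V).
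\]
In the first case this follows by comparison with one fixed member of the family. In the second, equicontinuity shows that all members give mass at least $c$ to a ball around $\theta_0$. Put $\varrho(\theta)=(\theta-X)^\top V^{-1}(\theta-X)$ and $I_b=\int e^{-b\varrho(\theta)}\pi(d\theta|\hat\eta)$. Jensen's inequality for the posterior distribution gives
\[
\varrho(\tEB)\le4\log(I_{1/4}/I_{1/2}).
\]
We may assume $V\succ0$ and $16a_0|V|\le1$, since otherwise $\tEB=X$. Then $a_0|\theta|^2\le2a_0|X|^2+\varrho(\theta)/8$, and Assumption~\ref{as:family}.1 gives
\[
I_{1/4}\le C(1+|X|+|V|^{1/2})^\kappa e^{2a_0|X|^2}.
\]
Also, $I_{1/2}\ge c\exp(-(R+|X|)^2|V^{-1}|/2)$. Since $|\tEB-X|^2\le|V|\varrho(\tEB)$, we obtain
\[
|\tEB-X|^2\le C(1+|X|^2+|V|)\big(|V|+\cond(\Sigma_N)\big).
\]
The right side is $O_L(1)$ by Lemma~\ref{lem:ml}.
\end{IEEEproof}

Suppose that an estimator $\hat\theta=O_L(1)$ equals $X+V\hat g$ on an overwhelming event $\cE_N$. Expanding the square gives
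\begin{equation}\label{eq:master}
N^2\Delta_N=\E\big[\big(|\Lambda_N\hat g|^2+2\sqrt N\,Z_N^\top\Lambda_N\hat g\big)\mathbf 1_{\cE_N}\big]+o(1).
\end{equation}
Take $\cE_N=\cG_N\cap\{\pi(\theta_0|\hat\eta)\ge\delta\}$ and $\hat g=\nabla\log m(X,V|\hat\eta)$. The densities with $\pi(\theta_0|\eta)\ge\delta$ exceed $\delta/2$ on a common ball around $\theta_0$. There, their logarithms have uniformly bounded gradients and uniformly bounded, equicontinuous Hessians. In particular, $\hat s$ and $\hat H$ are bounded. By Lemma~\ref{lem:smooth}.1 and Taylor's formula, on $\cE_N$,
\[
\hat g=\nabla\log\pi(X|\hat\eta)+o(N^{-1/2})=\hat s+N^{-1/2}\big[\hat HZ_N+o(1)(1+|Z_N|)\big].
\]
Insert this into \eqref{eq:master}, use $\Lambda_N=\Lambda+o(1)$ in the terms without the factor $\sqrt N$, and remove the indicator. This proves \eqref{eq:general}.

If $\hat s\to s$ and $\hat H\to H$ in probability, uniform integrability shows that the first two terms of \eqref{eq:general} tend to $|\Lambda s|^2$ and $2\Tr(\Lambda^2H)$. By Lemma~\ref{lem:ml}, the third term equals
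\[
2\sqrt N\,\E[Z_N^\top\Lambda_N(\hat s-s)]+2\tau^\top s+o(1).
\]
The equivalence and \eqref{eq:four} follow.

\subsection{Proof of Corollaries \ref{cor:smooth} and \ref{cor:rules}}

In Corollary~\ref{cor:smooth}, $\hat\eta\to\eta_\star$ in probability. Hence $\pi(\theta_0|\eta_\star)\ge\delta$, and $\hat s,\hat H$ have the stated limits. On an overwhelming event,
\[
\sqrt N Z_N^\top\Lambda_N(\hat s-s)=N\omega_N^\top F(\xi_N,1/N),\qquad
F(\xi_N,\varepsilon)=\Sigma_N^{-1}\Lambda_N\big[\nabla\log\pi(\theta_0|\zeta(\xi_N,\varepsilon))-s\big].
\]
The bracket vanishes at $(\xi_\star,0)$, so $\dd_iF=\Sigma^{-1}\Lambda J\,\dd_i\zeta$. Now \eqref{eq:delta} gives \eqref{eq:chi}.

In Corollary~\ref{cor:rules}, compactness gives Assumption~\ref{as:family} with $U=\R^n$, and $\inf_\eta\pi(\theta_0|\eta)>0$. It remains to construct $\zeta$. Put $\varepsilon=1/N$, $S=P(\eta)+\varepsilon\Lambda_N$ and
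\[
a=X^\top S^{-1}\Lambda_N\Sigma_N\Lambda_NS^{-1}X,\qquad b=\Tr(\Lambda_NS^{-1}).
\]
The residual sum of squares of $\tR$ is $\mathrm{RSS}=(N-n)v_N+\varepsilon a$, and its hat matrix has trace $\mathrm{df}=n-\varepsilon b$. The scaled SURE cost is $\mathrm{RSS}+2\alpha\hat\sigma^2\mathrm{df}$. The scaled GCV cost is $\mathrm{RSS}\cdot\Psi(\varepsilon\,\mathrm{df})$, where $\Psi(u)=1+\alpha[(1-u)^{-2}-1]$. After subtracting terms free of $\eta$ and multiplying by $N$, these costs become
\[
a-2\alpha\hat\sigma^2b\qquad\text{and}\qquad
a\Psi(n\varepsilon-\varepsilon^2b)-(1-n\varepsilon)v_Nb\int_0^1\Psi'(n\varepsilon-u\varepsilon^2b)\,du.
\]
These two functions and the scaled EB cost \eqref{eq:scaled} are continuous in $(\eta,\xi_N,\varepsilon)$ for $(\xi_N,\varepsilon)$ near $(\xi_\star,0)$. Their values at $(\xi_\star,0)$ are the limiting costs, and their $\eta$-gradients are $C^1$ at interior points. By compactness and uniqueness, all minimizers approach $\eta_\star$ as $(\xi_N,\varepsilon)\to(\xi_\star,0)$. The implicit function theorem then identifies the minimizer on $\cG_N$ with a $C^1$ function $\zeta(\xi_N,\varepsilon)$.

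\subsection{Two lemmas on envelopes}

Let $B\subset\R^n$ be a closed ball and $\cK$ a compact metric space. Let $f(x,k)$ be $C^2$ in $x$, with $f$, $\nabla f$ and $\nabla^2f$ continuous on $B\times\cK$. Let $\Gamma(x,k)$ be a continuous symmetric matrix function on $B\times\cK$. In this subsection, $M=\max|\nabla^2f|$ and
\[
\ell(x)=\max_kf(x,k),\qquad \cA(x)=\{k:f(x,k)=\ell(x)\},\qquad c_\Lambda(x)=\max_{k\in\cA(x)}\Tr[\Lambda\Gamma(x,k)].
\]
The function $\ell(x)+M|x|^2/2$ is a maximum of convex functions, so it is convex. Recall that $\theta_0$ is a Lebesgue point of $c_\Lambda$ if the average of $|c_\Lambda-c_\Lambda(\theta_0)|$ over a ball centered at $\theta_0$ tends to zero with the radius.

\begin{lemma}\label{lem:envelope}
\begin{enumerate}
\item[]
\item Almost every $\theta_0\in B$ has the following two properties: \eqref{eq:expansion} holds with $\gamma=2$ and a quadratic form $q$, and $\theta_0$ is a Lebesgue point of $c_\Lambda$ for all symmetric $\Lambda$.
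\item Let \eqref{eq:expansion} hold at an interior point $\theta_0$ of $B$, and fix $\Lambda$. Let $t>0$ be small, $|z|\le t^{-1/2}$, $x=\theta_0+tz$ and $0\le\epsilon\le1$. Suppose that $k$ maximizes $f(x,\cdot)+t^2\Tr[\Lambda\Gamma(x,\cdot)]$ to within $\epsilon t^2$. Then
\[
g=t^{1-\gamma}\big(\nabla f(x,k)-s\big)\quad\text{satisfies}\quad|g|\le C(1+|z|).
\]
\item In 2), suppose that $\gamma<2$ or that $\theta_0$ is a Lebesgue point of $c_\Lambda$. Consider a sequence of such tuples with $t_j\to0$, $\epsilon_j\to0$ and $z_j\to z$. If $q$ is differentiable at $z$, then $g_j\to\nabla q(z)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Alexandrov's theorem \cite[Section 6.4]{EG} states that a convex function has a second-order Taylor expansion at almost every point. This gives the first property. The map $\cA$ has a closed graph, so $c_\Lambda$ is bounded and upper semicontinuous. By Lebesgue's differentiation theorem, almost every point is a Lebesgue point of $c_\Lambda$ for all rational $\Lambda$. Since $\sup_x|c_\Lambda(x)-c_{\Lambda'}(x)|\le C|\Lambda-\Lambda'|$, such a point is a Lebesgue point for every $\Lambda$.

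2) We adapt the standard argument for convergence of subgradients \cite[Section 24]{Rock}. Define
\[
q_t(z)=t^{-\gamma}[\ell(\theta_0+tz)-\ell(\theta_0)-ts^\top z],\qquad\beta=\ell(x)-f(x,k)\ge0.
\]
By \eqref{eq:expansion}, $q_t\to q$ locally uniformly, and $|q_t(z)|\le C|z|^\gamma$ whenever $\theta_0+tz\in B$. For any $k\in\cK$ and any $u$ with $x+tu\in B$,
\[
\ell(x+tu)\ge f(x+tu,k)\ge\ell(x)-\beta+t\nabla f(x,k)^\top u-Mt^2|u|^2/2.
\]
Rearranging gives
\begin{equation}\label{eq:subgrad}
g^\top u\le q_t(z+u)-q_t(z)+t^{-\gamma}\beta+Mt^{2-\gamma}|u|^2/2.
\end{equation}
Since $\Gamma$ is bounded, near-optimality of $k$ implies $\beta\le Ct^2$. Taking $u$ in the direction of $g$, with $|u|=1+|z|$, proves the bound.

3) It suffices to prove that $\beta_j=o(t_j^\gamma)$. Indeed, $g_j$ is bounded, and by \eqref{eq:subgrad} each limit point $g$ then satisfies
\[
g^\top u\le q(z+u)-q(z)+M|u|^2/2\qquad\text{for all }u.
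\]
This forces $g=\nabla q(z)$. If $\gamma<2$, the required bound follows from $\beta_j\le Ct_j^2$.

Let $\gamma=2$. We construct a competitor for $k_j$ from a nearby point. Since $\theta_0$ is a Lebesgue point, the functions $c_\Lambda(\theta_0+t_j\,\cdot)$ tend to $c_\Lambda(\theta_0)$ in $L^1$ on bounded sets. We can therefore choose $z_j'\to z$ such that $x_j'=\theta_0+t_jz_j'$ satisfies $c_\Lambda(x_j')\to c_\Lambda(\theta_0)$. Let $k_j'\in\cA(x_j')$ attain $c_\Lambda(x_j')$. Inequality \eqref{eq:subgrad}, applied to $(x_j',k_j')$ with $\beta=0$, shows that $\nabla f(x_j',k_j')=s+O(t_j)$. Since $x_j-x_j'=o(t_j)$,
\[
f(x_j,k_j')=\ell(x_j')+s^\top(x_j-x_j')+o(t_j^2)=\ell(x_j)+o(t_j^2).
\]
The last equality uses $q_{t_j}(z_j)-q_{t_j}(z_j')\to0$. By uniform continuity, we also have $\Tr[\Lambda\Gamma(x_j,k_j')]\to c_\Lambda(\theta_0)$. Comparing $k_j$ with $k_j'$ in the criterion at $x_j$ now gives
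\[
0\le\beta_j/t_j^2\le\Tr[\Lambda\Gamma(x_j,k_j)]-c_\Lambda(\theta_0)+o(1).
\]
Since $\beta_j\to0$, every limit point of $k_j$ belongs to $\cA(\theta_0)$. The upper limit of the right side is thus at most zero, and $\beta_j=o(t_j^2)$.
\end{IEEEproof}

\begin{lemma}\label{lem:risk}
Let Assumption~\ref{as:data} hold, let \eqref{eq:expansion} hold at an interior point $\theta_0$ of $B$, and let $\hat\theta=O_L(1)$. Suppose that, on an overwhelming event, some $\hat k\in\cK$ maximizes $f(X,\cdot)+\Tr[\Lambda\Gamma(X,\cdot)]/N$ to within $o(1/N)$, and
\[
\hat\theta=X+V\big[\nabla f(X,\hat k)+o(N^{-1/2})\big].
\]
If $\gamma=2$ and $\theta_0$ is a Lebesgue point of $c_\Lambda$, then $\XMSE(\hat\theta)$ is given by \eqref{eq:two}. If $\gamma<2$, then \eqref{eq:gamma} holds, and its right side is positive unless $q$ is linear.
\end{lemma}

\begin{IEEEproof}
Put $t=N^{-1/2}$, and let $\cE_N$ be the intersection of the given event with $\cG_N$. Define $g_N$ by $\hat\theta=X+V(s+t^{\gamma-1}g_N)$ on $\cE_N$, and by $g_N=0$ elsewhere. On $\cE_N$, it differs by $o(1)$ from the vector $g$ of Lemma~\ref{lem:envelope} with $z=Z_N$. Hence $|g_N|\le C(1+|Z_N|)$. By \eqref{eq:master} and Lemma~\ref{lem:ml},
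\begin{equation}\label{eq:split}
N^2\Delta_N=\E|\Lambda_N(s+t^{\gamma-1}g_N)|^2+2\tau^\top s+2t^{\gamma-2}\E[Z_N^\top\Lambda_Ng_N]+o(1).
\end{equation}
The first term is bounded, and it tends to $|\Lambda s|^2$ if $\gamma=2$.

The functions $q_t(z)+Mt^{2-\gamma}|z|^2/2$ are convex. Hence $q(z)+M|z|^2/2$ is convex, and $q$ itself is convex if $\gamma<2$. In particular, $q$ is locally Lipschitz and differentiable almost everywhere.

The pairs $(Z_N,g_N)$ are tight. Let $(Z,g_\infty)$ be a limit in distribution along a subsequence, and let $(z,g)$ be a point of its support. For all large $N$ in the subsequence, $(Z_N,g_N)$ lies in a given neighborhood of $(z,g)$ with probability bounded away from zero. Thus there are $N_j\to\infty$ and outcomes in $\cE_{N_j}$ at which $(Z_{N_j},g_{N_j})\to(z,g)$. By Lemma~\ref{lem:envelope}.3, $g=\nabla q(z)$ whenever $q$ is differentiable at $z$. Since $Z$ has a density, $g_\infty=\nabla q(Z)$ almost surely. Uniform integrability now gives
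\[
\E[Z_N^\top\Lambda_Ng_N]\to\E[Z^\top\Lambda\nabla q(Z)]=\E[q(Z)(|Z|^2-\Tr\Lambda)]=\Cov(q(Z),|Z|^2).
\]
The first equality is Gaussian integration by parts \cite{Stein}, which applies because $q$ is locally Lipschitz and homogeneous. Substitution into \eqref{eq:split} proves both limits.

For positivity, let $q$ be convex and rotate the coordinates so that $\Lambda$ is diagonal. The covariance equals $\sum_i\Lambda_{ii}\E[Z_i\,\partial_iq(Z)]$. Given the other coordinates, $\partial_iq$ is nondecreasing in $Z_i$. Each term is therefore nonnegative. It vanishes only if $q$ is affine on almost every line parallel to the $i$th axis, and hence on every such line by continuity. If all terms vanish, $q$ is a polynomial whose Hessian is positive semidefinite with zero diagonal. Then $q$ is affine, and it is linear since $q(0)=0$.
\end{IEEEproof}

\subsection{Proof of Theorems \ref{thm:ae} and \ref{thm:irregular}}

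Fix $\theta'\in U$ and put $\delta=\pi_\star(\theta')/8$. Choose a closed ball $B\subset U$ centered at $\theta'$ such that $|\pi(x|\eta)-\pi(\theta'|\eta)|\le\delta$ for all $x\in B$ and all $\eta$. Let $\cD_B=\{\eta:\pi(\theta'|\eta)\ge4\delta\}$. On $B$, we have
\begin{equation}\label{eq:gap}
\pi_\star\ge7\delta,\qquad \pi(\cdot|\eta)\ge3\delta\ \text{ for }\eta\in\cD_B,\qquad\pi(\cdot|\eta)\le5\delta\ \text{ for }\eta\notin\cD_B.
\end{equation}
Let $\cK$ be the closure of $\{\log\pi(\cdot|\eta):\eta\in\cD_B\}$ in $C^2(B)$. It is compact by the Arzel\`a--Ascoli theorem. For $k\in\cK$, put
\[
f(x,k)=k(x),\qquad\Gamma(x,k)=\tfrac12\big[\nabla^2k(x)+\nabla k(x)\nabla k(x)^\top\big].
\]
Then $\max_kf(x,k)=\log\pi_\star(x)$ on $B$ by \eqref{eq:gap}, and $\Gamma=\nabla^2\pi/(2\pi)$ when $k=\log\pi(\cdot|\eta)$.

Let $\theta_0$ be interior to $B$. On $\cG_N$, Lemma~\ref{lem:smooth}.1, \eqref{eq:ml2} and \eqref{eq:gap} imply $\eEB\in\cD_B$. Moreover, uniformly for $k=\log\pi(\cdot|\eta)$ with $\eta\in\cD_B$,
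\begin{align*}
\log m(X,V|\eta)&=f(X,k)+\Tr[\Lambda\Gamma(X,k)]/N+o(1/N),\\
\nabla\log m(X,V|\eta)&=\nabla f(X,k)+o(N^{-1/2}).
\end{align*}
These $k$ are dense in $\cK$, and $\tEB(\eEB)=O_L(1)$ by Lemma~\ref{lem:smooth}.2. Hence Lemma~\ref{lem:risk} applies with $\hat k=\log\pi(\cdot|\eEB)$ whenever \eqref{eq:expansion} holds.

To prove Theorem~\ref{thm:ae}, cover $U$ by the interiors of countably many such balls. Obtain $U_0$ by deleting their exceptional sets from Lemma~\ref{lem:envelope}.1. This construction uses only the weighting family. At $\theta_0\in U_0$, we have \eqref{eq:two} with $q(u)=u^\top H_\star u/2$. For this $q$, $\Cov(q(Z),|Z|^2)=\Tr(\Lambda^2H_\star)$, which gives \eqref{eq:main}.

We turn to Theorem~\ref{thm:irregular}. If $\theta_0$ is unambiguous, then $\Gamma(\theta_0,\cdot)$ is constant on $\cA(\theta_0)$. Since $\cA$ has a closed graph and $\cK$ is compact, $c_\Lambda$ is continuous at $\theta_0$, and $\theta_0$ is a Lebesgue point. Parts 1) and 2) now follow from Lemma~\ref{lem:risk}. For part 3), $\ell$ is locally a convex function minus a quadratic. It is therefore locally Lipschitz and has all one-sided directional derivatives. Its difference quotients converge uniformly over unit directions, which is \eqref{eq:expansion} with $\gamma=1$. The directional derivative $q$ is linear exactly when $\ell$ is differentiable at $\theta_0$, and then $\Cov(q(Z),|Z|^2)=0$ by symmetry. The statement on $\tR(\hat P_\alpha)$ is proved in the next subsection.

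\subsection{Proof of Corollary~\ref{cor:kernel} and of Theorem~\ref{thm:irregular} for the scaled EB rule}

Let $B\subset U$ be a closed ball, and let $B'\subset U$ be a slightly larger concentric closed ball. Let $x\in B$, let $NV$ lie in a compact set of positive definite matrices, and put $S=P+V$. With $P^+$ denoting the pseudoinverse,
\[
x^\top S^{-1}x=\min_{u\in\operatorname{range}(P)}\big[u^\top P^+u+(x-u)^\top V^{-1}(x-u)\big].
\]
If the minimizer lies in $B'$, then $P$ is nonsingular and the first term is at least $\delta|P^{-1}|-1\ge\delta|S^{-1}|-1$. Otherwise, the second term is at least $cN$, while $|S^{-1}|\le|V^{-1}|\le CN$. In both cases,
\[
x^\top S^{-1}x\ge c|S^{-1}|-1.
\]
This bound also holds for $V=0$ and $P\succ0$. Since $\log\det S\ge-n\log|S^{-1}|$, an upper bound on $x^\top S^{-1}x+\alpha\log\det S$ bounds first $|S^{-1}|$ and then $|S|$. Comparison with a fixed nonsingular member of $\cP$ provides such an upper bound for all near-minimizers.

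Let $\theta_0$ be interior to $B$. By the above, one compact set of positive definite matrices contains $\hat P_\alpha$ on $\cG_N$, together with every $P$ that comes within $1$ of the infimum defining $\ell_\alpha(x)$ for some $x\in B$. Let $\cK$ be the closure of the members of $\cP$ in this set, and put
\[
f(x,P)=-\tfrac12\big[x^\top P^{-1}x+\alpha\log\det P\big],\qquad
\Gamma(x,P)=\tfrac12\big[P^{-1}xx^\top P^{-1}-\alpha P^{-1}\big].
\]
Then $\max_{\cK}f=\ell_\alpha$ on $B$. The set $\cA(x)$ consists of the limit points of minimizing sequences for $\ell_\alpha(x)$. Hence the exceptional set of Lemma~\ref{lem:envelope}.1 depends only on $\cP$ and $\alpha$. On $\cG_N$, uniformly over $\cK$,
\[
f(X,P+V)=f(X,P)+\Tr[\Lambda\Gamma(X,P)]/N+o(1/N),\qquad
\tR(P)=X+V[\nabla f(X,P)+O(1/N)].
\]
Moreover, $V^{1/2}S^{-1}V^{1/2}\preceq I$ gives $|\tR(P)-X|\le\cond(\Sigma_N)^{1/2}|X|$ for all $P$, so $\tR(\hat P_\alpha)=O_L(1)$. Thus Lemma~\ref{lem:risk} applies, and the last two paragraphs of the previous subsection prove both theorems for $\tR(\hat P_\alpha)$.

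It remains to find $U$ for the listed kernels. For diagonal matrices, take the vectors without zero entries. For the other kernels, write $P=cK$. It suffices to exclude the ranges of the singular members and to bound $\theta^\top K^{-1}\theta/|K^{-1}|$ away from zero for $\theta$ in compact subsets of $U$.

For the TC and SS kernels with $0<\lambda<1$, the matrix $K$ is the covariance of a Brownian motion, or of its integral, at the distinct positive times $\lambda^k$. It is thus positive definite, and the only singular member of $\cP$ is zero. The entries of $K^{-1}$ are rational in $\lambda$. Hence $Q(\lambda)=K^{-1}/|K^{-1}|$ extends continuously to $[0,1]$, with nonzero positive semidefinite values at the endpoints. Let $U$ be the complement of the two proper subspaces $\ker Q(0)$ and $\ker Q(1)$. Then $\theta^\top Q(\lambda)\theta$ is continuous and positive on $U\times[0,1]$, as required.

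For the DC kernel, take $U=\{\theta:\theta_n\neq0,\ \theta_1\theta_3\ne\theta_2^2\}$. The range of a singular member is zero or is spanned by a geometric sequence, so it does not meet $U$. For $0<\lambda<1$ and $|\rho|<1$,
\[
\theta^\top K^{-1}\theta=\frac{\theta_1^2}{\lambda}+\sum_{k=2}^n\frac{(\theta_k-\rho\sqrt\lambda\,\theta_{k-1})^2}{\lambda^k(1-\rho^2)}.
\]
Therefore $|K^{-1}|\le C\lambda^{-n}/(1-\rho^2)$, and
\[
\frac{\theta^\top K^{-1}\theta}{|K^{-1}|}\ge\frac1C\sum_{k=2}^n\lambda^{n-k}(\theta_k-\rho\sqrt\lambda\,\theta_{k-1})^2.
\]
The sum is continuous on $U\times[0,1]\times[-1,1]$. It equals $\theta_n^2>0$ at $\lambda=0$, and for $\lambda>0$ it vanishes only at geometric sequences. It is thus positive throughout, and compactness completes the proof.

\end{document}
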